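\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\real}{\mathbb R}

\title{Homogeneous Second-Order Descent:\\ Short Proofs of the Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two main complexity theorems for the homogeneous second-order descent methods (HSODM) of He, Jiang, Zhang, Ge, Jiang and Ye. One is the $O(\epsilon^{-3/2})$ iteration bound for adaptive HSODM on nonconvex functions. Here a single identity between two eigenvectors supplies the required steps, with no separate treatment of the hard case. The other is the global linear convergence of homotopy HSODM without strong convexity. Here the proof uses neither the central path nor the quadratic convergence of an inner loop. It shows that the unchanged algorithm solves at most one eigenvalue problem per stage, where the original bound was two.
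\end{abstract}

\section{Introduction}

Second-order methods for $\min_{x\in\real^n}f(x)$ usually obtain their steps from linear systems in the Hessian $H$. The HSODM of Zhang et al.\ \cite{Zhang} uses an extremal eigenvector instead. He et al.\ \cite{He} developed this idea into a framework whose subproblem is the \emph{generalized homogeneous model} (GHM)
\begin{equation}\label{eq.ghm}
\min_{\|[v;t]\|\le1}\ [v;t]^TF(\phi,\delta)[v;t],
\qquad
F(\phi,\delta):=\begin{bmatrix}H&\phi\\ \phi^T&\delta\end{bmatrix}.
\end{equation}
The algorithm chooses $\phi\in\real^n$ and $\delta\in\real$, and the step is $d=v/t$.

The main results of \cite{He} concern two such algorithms. \emph{Adaptive HSODM} reaches an approximate second-order stationary point in $O(\epsilon^{-3/2})$ iterations when the Hessian is Lipschitz \cite[Theorem 3.1]{He}. \emph{Homotopy HSODM} reaches gradient norm $\epsilon$ with $O(\log(1/\epsilon))$ GHMs when $f$ is concordant Lipschitz \cite[Theorem 4.1]{He}. We reprove both.

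\paragraph{Connections to prior works}
The outer loop of adaptive HSODM is that of adaptive cubic regularization \cite{NP,CGT}. Our count of its iterations is the standard one from \cite{CGT,Birgin}, in condensed form, and we claim no new idea for it. The part specific to GHMs is to produce a step with a prescribed cubic weight. In \cite{He} this takes a spectral case analysis, the continuity and differentiability of auxiliary functions, and a perturbation routine for the hard case $t=0$. The later papers \cite{Tan,Pei} also rely on perturbation. For trust-region subproblems, searching over $\delta$ and combining two vectors to pass the hard case are established ideas \cite{MS,RW,RSS}. The closest to our use is the work of Hazan and Koren \cite{HK}, who bisect, mix the last two eigenvectors into a rank-two matrix, and round it.

Homotopy HSODM descends from Ye's Newton path-following method \cite{Ye,LY}. The plan of restoring a centering condition by one step is the classical short-step scheme, and is due to Ye for this path. So is the idea of bounding $d^THd$ through the cross term in the squared Newton equation. The concordant Lipschitz condition is closely related to quasi-self-concordance \cite{Bach}, under which Doikov \cite{Doikov} proves linear rates for other Newton-type methods.

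\paragraph{Contributions}
For the adaptive method, Lemma~\ref{lem.search} constructs the steps by interpolating between the two ends of a bisection bracket. It takes the place of Sections 2.2 and 3.2 and Appendices B and D of \cite{He}. The iteration bound holds however the steps are found. With our inner search we also obtain the total of $O(\epsilon^{-3/2}\log(1/\epsilon))$ GHMs stated in \cite[Theorem 3.3]{He}. Remark~\ref{rem.bisect} explains why we do not use bisection alone.

For the homotopy method, two short lemmas replace the seven lemmas and three corollaries of \cite[Section 4]{He}. The first observes that the GHM multiplier differs from the homotopy parameter only to \emph{second} order in the residual, so the inner loop ends after one step. The second places every centered point in an explicit ball, so the exact path used in \cite{Ye,LY,He} never has to be introduced.

\paragraph{Notations}
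Throughout, $f:\real^n\to\real$ is twice continuously differentiable, with gradient $g(x)$ and Hessian $H(x)$. We write $g_k,H_k$ at $x_k$, and $g,H$ when the point is clear. Norms are Euclidean for vectors and spectral for matrices. As in \cite{He}, eigenpairs are computed exactly.

\section{The Generalized Homogeneous Model}

Let $\theta=-\lambda_{\min}(F(\phi,\delta))$, and let $[v;t]$ be a corresponding unit eigenvector with $t\ge0$. When $\theta>0$, these eigenvectors are, up to sign, the minimizers in \eqref{eq.ghm}, and $\theta$ is the multiplier. By \emph{solving a GHM} we mean computing $(\theta,v,t)$. We need only the following standard facts.

\begin{lemma}[Optimality condition]\label{lem.opt}
We have
\begin{equation}\label{eq.opt}
H+\theta I\succeq0,\qquad \theta\ge-\delta,\qquad
(H+\theta I)v=-t\phi,\qquad (\theta+\delta)t=-\phi^Tv .
\end{equation}
If $\delta$ increases by $w\ge0$, then $\theta$ decreases by an amount in $[0,w]$.
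\end{lemma}
\begin{proof}
The matrix $F+\theta I$ is positive semidefinite and annihilates $[v;t]$, which gives \eqref{eq.opt}. Adding $w$ to $\delta$ raises every Rayleigh quotient by an amount in $[0,w]$.
\end{proof}

\section{The Adaptive HSODM for Nonconvex Optimization}

In this section $f\ge f_{\rm low}$ and $\|H(x)-H(y)\|\le M\|x-y\|$ for all $x,y$. Fix $\epsilon\in(0,1/2]$. A point is \emph{$\epsilon$-stationary} if $\|g\|\le\epsilon$ and $H\succeq-\sqrt\epsilon\,I$ there. Fix also any constant $\varsigma>0$.

\begin{definition}
For $\sigma>0$, a \emph{$\sigma$-step} at $x$ is a vector $d\ne0$ such that
\begin{equation}\label{eq.step}
H+\theta I\succeq0
\quad\text{and}\quad
\|g+(H+\theta I)d\|\le\varsigma\|d\|^2,
\qquad\text{where }\theta=\sigma\|d\|.
\end{equation}
\end{definition}

The trial steps of \cite{He}, including those in the hard case, are GHM steps with $\|\phi-g\|\le\varsigma\|d\|^2$ (Assumption 3.1 there). By \eqref{eq.opt} they are $\sigma$-steps for $\sigma=\theta/\|d\|$, a quantity written $\sqrt h$ in \cite{He}.

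\begin{algo}[Adaptive HSODM \cite{He}]\label{alg.adaptive}
Choose $x_0$, $\sigma_0\ge\sigma_{\min}>0$, $0<\eta_1<\eta_2<1$, $\gamma_1>1$, $\gamma_3\ge\gamma_2>1$ and $0<\gamma_4\le1$. While $x_k$ is not $\epsilon$-stationary, do the following.
\begin{enumerate}
\item Find a $\sigma_k$-step $d_k$ at $x_k$. With $\phi_k=-(H_k+\sigma_k\|d_k\|I)d_k$, put
\[
m_k=f(x_k)+\phi_k^Td_k+\tfrac12d_k^TH_kd_k+\tfrac13\sigma_k\|d_k\|^3,
\qquad
\rho_k=\frac{f(x_k)-f(x_k+d_k)}{f(x_k)-m_k}.
\]
\item If $\rho_k\ge\eta_1$, accept the step and set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$.
\item Let $\sigma_{k+1}\ge\sigma_{\min}$ be any number in
\[
[\gamma_4\sigma_k,\sigma_k]\ \text{ if }\rho_k>\eta_2,\qquad
[\gamma_2\sigma_k,\gamma_3\sigma_k]\ \text{ if }\rho_k<\eta_1,\qquad
[\sigma_k/\gamma_1,\gamma_2\sigma_k]\ \text{ otherwise}.
\]
\end{enumerate}
\end{algo}

The choice within the interval may be left to the inner search. We have stated the update rule as the analysis in \cite[Lemmas 3.5 and 3.6]{He} uses it: the floor $\sigma_{\min}$ holds in every branch, and every trial step respects the prescribed interval, with no search tolerance.

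\subsection{Convergence analysis}

Put $\bar\sigma=\max\{\sigma_0,\gamma_3(M/2+3\varsigma)\}$, $L=1+M+\varsigma+\bar\sigma$ and $\gamma=\min\{\gamma_4,1/\gamma_1\}$.

\begin{lemma}\label{lem.decrease}
For all $k$, we have $f(x_k)-m_k\ge\sigma_k\|d_k\|^3/6$ and $\sigma_k\le\bar\sigma$.
\end{lemma}
\begin{proof}
Substituting $\phi_k$ gives
\[
f(x_k)-m_k=\tfrac12d_k^T(H_k+\sigma_k\|d_k\|I)d_k+\tfrac16\sigma_k\|d_k\|^3,
\]
and the first term is nonnegative. By Taylor's theorem and $\|g_k-\phi_k\|\le\varsigma\|d_k\|^2$,
\[
f(x_k+d_k)-m_k\le(M/6+\varsigma-\sigma_k/3)\|d_k\|^3 .
\]
Thus $\sigma_k\ge M/2+3\varsigma$ forces $\rho_k\ge1$ and $\sigma_{k+1}\le\sigma_k$. For smaller $\sigma_k$ we have $\sigma_{k+1}\le\gamma_3\sigma_k\le\bar\sigma$.
\end{proof}

\begin{theorem}\label{thm.adaptive}
Algorithm~\ref{alg.adaptive} reaches an $\epsilon$-stationary iterate within
\[
\left(1+\frac{6L^3(f(x_0)-f_{\rm low})}{\eta_1\sigma_{\min}\,\epsilon^{3/2}}\right)\log_{\gamma_2}\frac{\gamma_2}{\gamma}
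+\log_{\gamma_2}\frac{\bar\sigma}{\sigma_0}
=O(\epsilon^{-3/2})
\]
iterations.
\end{theorem}
\begin{proof}
By \eqref{eq.step}, $\sigma_k\le\bar\sigma$ and the Lipschitz condition,
\[
\|g(x_k+d_k)\|\le L\|d_k\|^2,\qquad H(x_k+d_k)\succeq-L\|d_k\|I .
\]
So an accepted step with $\|d_k\|\le\sqrt\epsilon/L$ ends the run. By Lemma~\ref{lem.decrease}, every other accepted step lowers $f$ by at least $\eta_1\sigma_{\min}\epsilon^{3/2}/(6L^3)$. Hence the number $S$ of accepted steps among the first $N$ iterations is at most the expression in parentheses. The update rule gives $\sigma_0\gamma^S\gamma_2^{N-S}\le\sigma_N\le\bar\sigma$, and taking logarithms bounds $N$.
\end{proof}

\subsection{Finding a step without a hard case}

We now show that a $\sigma$-step can be obtained from GHMs for every $\sigma$. All of these GHMs have $\phi=g$. Call $\delta$ \emph{low} if the computed solution satisfies $\sigma\|v\|<\theta t$, and \emph{high} otherwise. At a low $\delta$, both $\theta$ and $t$ are positive.

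\begin{lemma}\label{lem.search}
Suppose that $x$ is not $\epsilon$-stationary, $\|g\|,\|H\|\le U$, and $\sigma\in[\sigma_{\min},\bar\sigma]$. Then a $\sigma$-step at $x$ can be computed from $O(\log(1/\epsilon))$ GHMs and one scalar quadratic equation. The implied constant depends only on $U,\sigma_{\min},\bar\sigma,\varsigma$.
\end{lemma}
\begin{proof}
\emph{Bracketing.} The value $\delta=-\|H\|-\sqrt{\sigma\|g\|}-1$ is low. Indeed, \eqref{eq.opt} gives $\theta-\|H\|>\sqrt{\sigma\|g\|}$ and $(\theta-\|H\|)\|v\|\le t\|g\|$, so $t>0$ and $\sigma\|v\|<\theta t$. The value $\delta=\|g\|(\|H\|+\|g\|)/\sigma$ is high, because a low $\delta\ge0$ has $\theta\le\|H\|+\|g\|$ and
\[
\delta<\delta+\theta=-g^Tv/t\le\|g\|\theta/\sigma .
\]

\emph{Bisection.} Bisect this bracket, keeping the left end low and the right end high. Let $\theta_-$ and $d_-$ be the multiplier and the step at the left end, and let $(\theta_+,v,t)$ be the solution at the right end. Stop when the width is at most $\kappa\theta_-$, where $\kappa=\min\{1/2,\varsigma/(6\sigma)\}$. By \eqref{eq.opt} and $\sigma\|d_-\|<\theta_-$, we always have $H\succeq-\theta_-I$ and $\|g\|\le(U+\theta_-)\theta_-/\sigma$. Since $x$ is not $\epsilon$-stationary,
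\[
\theta_-\ge\min\{\sqrt\epsilon,\ \sigma\epsilon/(U+1)\}.
\]
So we stop after $O(\log(1/\epsilon))$ halvings. Then $\Delta:=\theta_--\theta_+\in[0,\kappa\theta_-]$ by Lemma~\ref{lem.opt}.

\emph{Interpolation.} For $s\ge0$ with $st\le1$, put
\[
d=(1-st)d_-+sv,\qquad \theta=(1-st)\theta_-+st\,\theta_+ .
\]
The function $\sigma\|d\|-\theta$ is negative at $s=0$. It is nonnegative at $s=1/t$, or for large $s$ if $t=0$. Choose $s$ where it vanishes, by solving the quadratic equation $\sigma^2\|d\|^2=\theta^2$. Since $\theta\ge\theta_+\ge\theta_-/2>0$, we have $d\neq0$ and $H+\theta I\succeq0$. The equations $(H+\theta_-I)d_-=-g$ and $(H+\theta_+I)v=-tg$ combine to
\[
g+(H+\theta I)d=(1-st)(\theta-\theta_-)d_-+s(\theta-\theta_+)v=(1-st)\,\Delta\,(d-d_-).
\]
From $\theta_-\le2\sigma\|d\|$ we get $\Delta\le2\kappa\sigma\|d\|$ and $\|d_-\|\le2\|d\|$. The last vector therefore has norm at most $6\kappa\sigma\|d\|^2\le\varsigma\|d\|^2$.
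\end{proof}

The interpolated step is itself a GHM step. For $\phi=-(H+\theta I)d$ and $\delta=-\theta-\phi^Td$, the matrix $F(\phi,\delta)+\theta I=[I,-d]^T(H+\theta I)[I,-d]$ is positive semidefinite and annihilates $[d;1]$. The search needs no knowledge of $M$ or $U$. Under the boundedness hypothesis of \cite[Assumption D.1]{He}, we obtain the total cost.

\begin{theorem}\label{thm.total}
If $\|g_k\|,\|H_k\|\le U$ for all $k$, then Algorithm~\ref{alg.adaptive} with the search of Lemma~\ref{lem.search} solves $O(\epsilon^{-3/2}\log(1/\epsilon))$ GHMs.
\end{theorem}
\begin{proof}
Multiply the bounds of Theorem~\ref{thm.adaptive} and Lemma~\ref{lem.search}.
\end{proof}

\begin{remark}\label{rem.bisect}
Bisection alone does not achieve the per-iteration bound stated in \cite[Theorem 3.2]{He}. Take $n=1$, $H=-1$ and $g=b\in(0,1)$. Then $t\neq0$ for every $\delta$, so the hard-case routine is never called. With $r=|d|$, \eqref{eq.opt} gives $\theta=1+b/r$ and $\delta=-1+b(r-1/r)$. The requirement $\theta/r\in[2,3]$ forces $1/3<r<1$, hence $\delta\in(-1-3b,-1)$. Given a bracket and a depth, this interval misses all bisection points up to that depth once $b$ is small enough, while $\epsilon$ and $U$ stay fixed.
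\end{remark}

\section{The Homotopy HSODM}

\subsection{Overview of the method}

\begin{definition}[\cite{Ye,He}]\label{def.concordant}
The function $f$ is \emph{concordant Lipschitz} with constant $\beta>0$ if for every $x$ there is $C>0$ such that
\begin{equation}\label{eq.concordant}
\|g(x+d)-g(x)-H(x)d\|\le\beta\,d^TH(x)d\qquad\text{whenever }\|d\|\le C .
\end{equation}
\end{definition}

Such a function is convex, because the right side must be nonnegative. As in \cite{He}, assume that $f$ has a minimizer, and let $x^*$ be the one of least norm. Put
\[
R=\|x^*\|,\qquad c=\frac1{3\beta+4}\le\frac14,\qquad u(x,\mu)=x+\frac{g(x)}{\mu}.
\]
A point $x$ is \emph{$\mu$-centered} if $\|u(x,\mu)\|\le c$.

\begin{algo}[Homotopy HSODM \cite{He}]\label{alg.homotopy}
Start with $x=0$ and $\mu_0=2(\beta+1)(1+\|g(0)\|^2)$. Stage $k=0,1,\dots$ is as follows.
\begin{enumerate}
\item While $x$ is not $\mu_k$-centered, solve the GHM at $x$ with $\phi=g(x)+\mu_kx$ and $\delta=-\mu_k$, and replace $x$ by $x+v/t$.
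\item Set $x_k=x$ and $\mu_{k+1}=\mu_k/(1+a_k)$, where $a_k=1/\bigl(3(\beta+1)(1+\|x_k\|)\bigr)$.
\end{enumerate}
\end{algo}

We use the smoothness of $f$ only in the form
\begin{equation}\label{eq.remainder}
\|g(x+d)-g(x)-H(x)d\|\le2\beta\,d^TH(x)d\qquad\text{whenever }\|d\|\le 7c/3 .
\end{equation}
This is immediate if $C\ge7c/3$. The analysis in \cite{He} applies \eqref{eq.concordant} to its steps without checking their length against $C$. For completeness, Appendix~\ref{app.radius} shows that \eqref{eq.remainder} holds however small $C$ is.

\subsection{Convergence analysis}

\begin{lemma}[One step centers]\label{lem.onestep}
Let $\mu>0$, $u=u(x,\mu)$ and $r=\|u\|\le7c/3$. Then the GHM at $x$ with $\phi=\mu u$ and $\delta=-\mu$ has $t\ne0$, and $x+v/t$ is $\mu$-centered.
\end{lemma}
\begin{proof}
By \eqref{eq.opt}, $\theta\ge\mu$. Thus $H+\theta I\succeq\mu I$, and $t=0$ would force $v=0$. So $d=v/t$ is defined, and
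\[
(H+\theta I)d=-\mu u,\qquad \theta-\mu=-\mu u^Td .
\]
The first equation gives $\|d\|\le r$ and $4\mu\,d^THd\le4\theta\,d^THd\le\|Hd+\theta d\|^2=\mu^2r^2$. The second then gives $0\le\theta-\mu\le\mu r^2$. Since
\[
\mu\,u(x+d,\mu)=\bigl[g(x+d)-g(x)-Hd\bigr]-(\theta-\mu)d,
\]
inequality \eqref{eq.remainder} and $c\le1/4$ yield
\[
\|u(x+d,\mu)\|\le\frac\beta2r^2+r^3
\le c^2\left(\frac{49}{18}\beta+\frac{343}{108}\right)
\le c^2(3\beta+4)=c .\qedhere
\]
\end{proof}

\begin{lemma}[Centered points]\label{lem.ball}
If $x$ is $\mu$-centered, then $\|x\|\le R+c$ and $\|g(x)\|\le\mu(R+c)$.
\end{lemma}
\begin{proof}
Let $u=u(x,\mu)$. By convexity, $0\le g(x)^T(x-x^*)=\mu(u-x)^T(x-x^*)$. This says that $x$ lies in the ball having the segment $[u,x^*]$ as a diameter. The norm of its center and its radius are both at most $(R+c)/2$. Hence $\|x\|\le R+c$ and $\|g(x)\|=\mu\|u-x\|\le\mu(R+c)$.
\end{proof}

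\begin{theorem}\label{thm.homotopy}
Let $f$ be concordant Lipschitz and have a minimizer, and put
\[
\tau=\frac{3(\beta+1)(1+c+R)}{1+3(\beta+1)(1+c+R)}<1 .
\]
Algorithm~\ref{alg.homotopy} solves no GHM in stage $0$ and at most one in each later stage, and
\[
\|g(x_k)\|\le\mu_0(R+c)\,\tau^k\qquad\text{for all }k\ge0 .
\]
For any $\epsilon>0$ it therefore finds a point with $\|g\|\le\epsilon$ after at most
\[
\max\left\{0,\ \left\lceil\log_\tau\frac{\epsilon}{\mu_0(R+c)}\right\rceil\right\}
\]
GHMs.
\end{theorem}
\begin{proof}
The starting point is $\mu_0$-centered, since $\|g(0)\|/\mu_0\le1/(4\beta+4)\le c$. Suppose that $x_k$ is $\mu_k$-centered, and let $u=u(x_k,\mu_k)$. Then
\[
\|u(x_k,\mu_{k+1})\|=\|u+a_k(u-x_k)\|\le c+a_k(1+\|x_k\|)=c+\frac1{3\beta+3}\le\frac{7c}3 .
\]
By Lemma~\ref{lem.onestep}, stage $k+1$ ends after at most one GHM. The first bound of Lemma~\ref{lem.ball} gives $\mu_{k+1}\le\tau\mu_k$, and the second gives $\|g(x_k)\|\le\mu_k(R+c)\le\mu_0(R+c)\tau^k$.
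\end{proof}

\begin{remark}
In our notation, the count in \cite[Theorem 4.1]{He} is $\bigl\lceil2\log_\tau\bigl(\epsilon/(\mu_0(R+2c))\bigr)\bigr\rceil$, with the same $\tau$ and $\mu_0$. Theorem~\ref{thm.homotopy} removes the leading factor $2$ and likewise needs no bounded sublevel set. Function values converge at the same rate, because $f(x_k)-f(x^*)\le\|g(x_k)\|\,\|x_k-x^*\|\le(2R+c)\|g(x_k)\|$.
\end{remark}

\section{Conclusions}

Both global complexity theorems of \cite{He} require no spectral theory beyond Lemma~\ref{lem.opt}. In the adaptive method, interpolation treats $t=0$ and $t>0$ by one formula. In the homotopy method, the last row of the eigenvalue equation shows that the GHM step changes the Newton residual only by a cubic term, and convexity alone bounds the iterates. We have not revisited the results of \cite{He} on conditioning or local convergence.

\appendix

\section{The Radius in the Concordant Lipschitz Condition}\label{app.radius}

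This appendix is needed only when $C<7c/3$. It adapts a standard estimate for quasi-self-concordant functions \cite[Lemma 2.7]{Doikov} to functions with only two derivatives. We use Schwarz's criterion: a continuous function $\chi:\real\to\real$ is convex if
\[
\liminf_{h\to0}\frac{\chi(s+h)+\chi(s-h)-2\chi(s)}{h^2}\ge0\qquad\text{for all }s .
\]
(For $\eta>0$, the function $\chi(s)+\eta s^2$ minus any affine function has no local maximum. So $\chi(s)+\eta s^2$ lies below its chords, and we let $\eta\to0$.)

\begin{lemma}
Definition~\ref{def.concordant} implies \eqref{eq.remainder}.
\end{lemma}
\begin{proof}
Fix $x$ and $d$ with $\|d\|\le7c/3$, so that $2\beta\|d\|\le14/9<8/5$. Let $q(s)=d^TH(x+sd)d\ge0$, and choose $Q$ with $Q''=q$. For a unit vector $w$, put $\chi(s)=2\beta Q(s)-w^Tg(x+sd)$. Adding the instances of \eqref{eq.concordant} at $x+sd$ with increments $hd$ and $-hd$ shows that $\chi$ satisfies Schwarz's criterion. Hence $\chi'(s)\ge\chi'(0)$ for $s\ge0$. As $w$ is arbitrary,
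\begin{equation}\label{eq.hess}
\|(H(x+sd)-H(x))d\|\le2\beta\int_0^sq(y)\,dy .
\end{equation}
Taking the inner product with $d$ gives $q(s)\le q(0)+\frac85\int_0^sq$, so $q(s)\le q(0)e^{8s/5}$ by Gr\"onwall's inequality. Integrating \eqref{eq.hess} over $s\in[0,1]$ and using $e^{8/5}<5$, we conclude that
\[
\|g(x+d)-g(x)-H(x)d\|\le2\beta q(0)\,\frac{e^{8/5}-1-8/5}{(8/5)^2}\le2\beta q(0).\qedhere
\]
\end{proof}

\end{document}
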